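# Exact Root Factors and Generic Superlinear Convergence of Piggyback Derivatives from Secant Iterations for Nonlinear State Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Secant updating methods solve state equations superlinearly, but the tangents and adjoints carried along with them are guaranteed only a linear rate. We determine that rate for Broyden's two rank-one updates and, on gradient systems with positive definite Hessian, for the convex class between BFGS and DFP. We work in finite dimension and exact arithmetic. We consider nonterminating, Q-superlinearly convergent runs that eventually take full steps and keep the secant matrices and their inverses bounded.

On every such run the spectrum of the iteration matrix converges. The limiting spectral radius bounds the R-factors of tangents and adjoints from above. It also bounds them from below for almost all initial derivative vectors, provided the derivative recurrences are started late enough. If the Jacobian is not constant on any set of positive measure, this radius vanishes for almost all pairs of initial state and initial matrix. The derivatives then converge R-superlinearly, and the BFGS and DFP matrices converge to the exact Hessian.

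Two planar constructions limit further improvement. The initial data with a merely linear derivative rate can form a set of codimension one, which is the largest possible size for analytic nonlinear equations. Moreover, Broyden's matrices can have a wrong limit on an open set of initial data.

**Keywords.** derivative convergence, piggyback iteration, adjoint, secant updating, Broyden's method, BFGS method, Q- and R-superlinear convergence.

## 1 Introduction

We study a state equation and a response function

$$w\equiv F(z,x)=0,\qquad y=f(z,x),\qquad z,w\in\mathbb R^l,\quad x\in\mathbb R^n,\quad y\in\mathbb R^m. \tag{1}$$

The parameter $x$ is fixed and usually omitted. Vector norms are Euclidean and matrix norms spectral. The following is assumed throughout.

**Assumption SR: Smoothness and Regularity**
$F$ and $f$ are twice continuously differentiable near $\mathcal Z\times\{x\}$, where $\mathcal Z\subset\mathbb R^l$ is open. At a given root $z_*\in\mathcal Z$ the matrix $A\equiv F_z(z_*)$ is nonsingular. ∎

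For a direction $\dot x$ and a row vector of weights $\bar y$, the derivatives of the reduced response are obtained from

$$\dot z_*=-A^{-1}F_x(z_*)\dot x\qquad\text{or}\qquad \bar w_*=-\bar y f_z(z_*)A^{-1}.$$

Suppose the state is computed by

$$z_{k+1}=z_k-P_kw_k,\qquad w_k\equiv F(z_k). \tag{2}$$

With $\dot w_k\equiv F_z(z_k)\dot z_k+F_x(z_k)\dot x$, Griewank and Faure [GF02] consider the *complete* tangent, *simplified* tangent and *adjoint* recurrences

$$\dot z_{k+1}=\dot z_k-P_k\dot w_k-\dot P_kw_k, \tag{3}$$

$$\dot z_{k+1}=\dot z_k-P_k\dot w_k, \tag{4}$$

$$\bar w_{k+1}=\bar w_k-\big(\bar w_kF_z(z_k)+\bar yf_z(z_k)\big)P_k. \tag{5}$$

Under contractivity and a smoothness condition on $P_k$, they bound the root factor $R\{\xi_k\}\equiv\limsup_k\|\xi_k\|^{1/k}$ of each error sequence by the limit superior of an induced norm of $I-P_kA$. For secant methods this bound need not vanish. They remark [GF02, Section 5] that in general the derivatives then converge only linearly.

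We show that the remark is right in the worst case, but that the worst case is confined to a null set under the following condition.

**Assumption NL: Nonlinearity**
The Jacobian $F_z$ is not constant on any subset of $\mathcal Z$ of positive Lebesgue measure. ∎

This holds whenever $\mathcal Z$ is connected and $F$ is analytic and not affine in $z$.

### Main Results

Section 2 specifies the updates of the secant matrices $B_k$ and defines *regular runs*, which are the superlinearly convergent runs described in the abstract. For these we prove the following.

1. The spectral radius of $I-P_kA$ has a limit $\rho_\infty$. The errors of (3), (4) and (5) have R-factors at most $\rho_\infty$. Equality holds for almost all initial vectors if the recurrences start late enough (Propositions 1 and 2).
2. Under Assumption **NL** we have $\rho_\infty=0$ outside a null set of pairs $(z_0,B_0)$. The derivatives then converge R-superlinearly, and for the symmetric updates $B_k\to A$ (Proposition 3 and Corollary 1).
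3. If $F$ is also analytic, the null set has Hausdorff codimension at least one. This is attained in the plane, on runs whose derivative R-factor is arbitrarily close to the bound of [GF02] (Propositions 3 and 4).
4. For Broyden's first update on a planar quadratic system, $B_k\not\to A$ on an open set of initial data. Thus the superlinear rate of the derivatives cannot be explained by convergence of $B_k$ to $A$ (Proposition 5).

### Earlier Work

Derivative convergence for contractions was established by Gilbert [Gil92], and for adjoints by Christianson [Chr94]. The closest work is [GBC+93], which treats differentiated secant methods and obtains the R-linear rate quoted in [GF02]. We take from it the idea of estimating the product of $\dot P_k$ and the residual, since $\dot P_k$ alone may be unbounded.

It is classical that superlinear convergence of the states does not require $B_k\to A$ [DM74]. For the symmetric updates Ge and Powell [GP83] and Stoer [Sto84] proved that the matrices converge, possibly to a wrong limit. The convergence of the spectra is therefore not new in that case. For linear systems Gay [Gay79] proved finite termination of Broyden's method, and O'Leary [OLe95] explained it by nested subspaces of residuals. The nilpotent limits found below are a nonlinear counterpart of that structure.

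Convergence to $A$ has been derived from conditions on the step directions, such as uniform linear independence [MT76, BT94]. More recently, Ramzi et al. [RMB+22] reused $P_k$ to approximate adjoints. Their consistency results require such a condition or additional updates. We need neither, and we know of no earlier result of the second type listed above.

Our measure argument confines bad orbits to thin sets and pulls these back, as in the analysis of saddle point avoidance [LSJR16]. The usual stable manifold theorem does not apply here, because the secant step is singular at $z=z_*$.

### Preview of Contents

Section 2 collects estimates for a single step. Section 3 shows that eigenvalues which are not small can hardly move. Section 4 derives the exact root factor, and Section 5 proves that it is almost always zero. Section 6 contains the constructions, and Section 7 a summary with open questions.

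## 2 Secant Updates and Regular Runs

Let $P_k=t_kB_k^{-1}$. The multipliers $t_k$ are chosen by any rule from a fixed countable set of positive numbers containing $1$. A step with $t_k=1$ is *full*. We drop the index $k$, mark successors by $+$, and put $s=z_+-z$ and $d=w_+-w$. The updates are

$$B_+=B+\frac{(d-Bs)s^T}{s^Ts}, \tag{6}$$

$$B_+=B+\frac{(d-Bs)d^TB}{d^TBs}, \tag{7}$$

$$B_+=B+\frac{dd^T}{d^Ts}-\frac{Bss^TB}{s^TBs}+\phi\,(s^TBs)\,vv^T,\qquad v=\frac d{d^Ts}-\frac{Bs}{s^TBs}. \tag{8}$$

Formulas (6) and (7) are Broyden's first and second updates. For them let $\mathcal M=\mathbb R^{l\times l}$ and let $\mathcal B\subset\mathcal M$ consist of the nonsingular matrices.

In (8) the parameter $\phi\in[0,1]$ is fixed, with $\phi=0$ giving BFGS and $\phi=1$ giving DFP. In this *symmetric case* we always assume that $F_z$ is symmetric on $\mathcal Z$ and that $A$ is positive definite. Then $\mathcal M$ consists of the symmetric matrices and $\mathcal B$ of the positive definite ones.

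The initial data $(z_0,B_0)$ range over $\mathcal Z\times\mathcal B$, which has dimension $D\equiv l+\dim\mathcal M$. A step from this set is *defined* if $w\neq0$, no denominator vanishes, and $(z_+,B_+)\in\mathcal Z\times\mathcal B$. We write

$$N(B)\equiv I-AB^{-1},\qquad N_k\equiv N(B_k),\qquad q_k\equiv\frac{\|w_{k+1}\|}{\|w_k\|},\qquad \varepsilon_k\equiv\sup_{j\ge k}q_j .$$

For full steps $I-P_kA=A^{-1}N_kA$.

A run is called **regular** if

- all its steps are defined, and all but finitely many are full;
- $z_k\to z_*$ and $q_k\to0$;
- the $B_k$ stay in a compact subset of $\mathcal B$.

The standard convergence theorems deliver such runs, as recalled in Corollary 2. We do not assume $\|N_k\|<1$.

**Lemma 1 (Estimates for a Full Step)**
*For each compact $\mathcal K\subset\mathcal B$ there are $c,\epsilon_0>0$ with the following properties. Consider full steps from $(z,B)$ and $(z',B')$, where $B,B'\in\mathcal K$ and $z,z'\ne z_*$ lie within $\epsilon_0$ of $z_*$. With $N=N(B)$ and $\nu=\max(\|w\|,\|w'\|)$,*

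$$\|w_+-Nw\|\le c\|w\|^2, \tag{9}$$

$$\|w_+-w_+'-N(w-w')\|\le c\,\nu\,(\|w-w'\|+\|B-B'\|). \tag{10}$$

*If the residual quotients satisfy $q,q'\le\epsilon_0$, the steps are defined, and*

$$\|u(B_+-B)\|\le c\,\frac{|uw_+|+q|uw|}{\|w\|}\qquad\text{for all complex row vectors }u, \tag{11}$$

$$\|B_+-B'_+\|\le c\Big(\|B-B'\|+\frac{\|w-w'\|+\|w_+-w'_+\|}{\nu}\Big). \tag{12}$$

*In particular $\|B_+-B\|\le2cq$. The differentiated update satisfies*

$$\|\dot B_+\|\le c\Big(\|\dot B\|+\frac{\|\dot w\|+\|\dot w_+\|}{\|w\|}\Big). \tag{13}$$

**Proof** Near $z_*$ we may use $w$ as a coordinate, so that $w_+=F(F^{-1}(w)-B^{-1}w)$. This function vanishes at $w=0$, and its derivative in $w$ is $N(B)+O(\|w\|)$. Its Lipschitz constant in $B\in\mathcal K$ is $O(\|w\|)$. This gives (9) and (10).

For a full step $Bs=-w$ and $d-Bs=w_+$. For small $q$ all denominators in (6)–(8) are bounded below by a positive multiple of $\|w\|^2$. Hence (11) is immediate for (6) and (7). For (8) put $a=s^TBs$ and $b=d^Ts=a+w_+^Ts$. Then $1/b-1/a=O(q/\|w\|^2)$, and (11) follows from

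$$B_+-B=\frac{w_+d^T-ww_+^T}{b}+\Big(\frac1b-\frac1a\Big)ww^T+\phi\,a\,vv^T,\qquad v=\frac{w_+}b+\Big(\frac1a-\frac1b\Big)w .$$

Since $B_+-B=O(q)$, we have $B_+\in\mathcal B$ for small $q$.

Finally, $B_+$ is a rational function of $(B,w,w_+)$ that is homogeneous of degree zero in $(w,w_+)$. It is smooth near the compact set given by $B\in\mathcal K$, $\|w\|=1$, $\|w_+\|\le\epsilon_0$. On that set it is therefore Lipschitz and has bounded derivatives. Rescaling gives (13). It also gives (12), because $(w,w_+)/\|w\|$ and $(w',w_+')/\|w'\|$ differ by $O\big((\|w-w'\|+\|w_+-w_+'\|)/\nu\big)$. ∎

## 3 Convergence of the Spectra

A sizable residual component along a left eigenvector with eigenvalue $\lambda\neq0$ would decay only linearly. On a regular run this component must therefore be tiny, and then by (11) the update barely changes $\lambda$. Put $\gamma=1$ in the symmetric case and $\gamma=1/l$ otherwise.

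**Lemma 2 (Persistence of Eigenvalues)**
*For each regular run there is a constant $c_1$ such that, for all large $k$, every eigenvalue $\lambda$ of $N_k$ with $|\lambda|\ge c_1\varepsilon_k$ lies within $c_1\|w_k\|^\gamma$ of an eigenvalue of $N_{k+1}$.*

**Proof** Let $uN_k=\lambda u$ with $\|u\|=1$ and $|\lambda|\ge\varepsilon_k>0$. For $j\ge k$ define

$$a_j=|uw_j|,\qquad b_j=\big\|u\big((1-\lambda)B_j-A\big)\big\|,\qquad \omega_j=(b_j+\|w_j\|)\,\|w_j\| .$$

Since $N_j-\lambda I=((1-\lambda)B_j-A)B_j^{-1}$, we have $b_k=0$, and (9) yields

$$\big|a_{j+1}-|\lambda|a_j\big|\le c\,\omega_j. \tag{14}$$

By (11), $b_{j+1}\le b_j+O\big((a_{j+1}+q_ja_j)/\|w_j\|\big)$. Using (14) and $q_j\le|\lambda|$ we obtain

$$b_{j+1}+\|w_{j+1}\|\le c\,\frac{|\lambda|a_j+\omega_j}{\|w_j\|},\qquad\text{hence}\qquad \omega_{j+1}\le c\,\varepsilon_k(|\lambda|a_j+\omega_j). \tag{15}$$

Fix one constant $c\ge1$ for (14) and (15). It depends only on the run, because the eigenvalues are bounded.

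Now let $|\lambda|\ge8c^2\varepsilon_k$, and suppose that $|\lambda|a_j\ge2c\,\omega_j$ for some $j$. Then $a_j>0$ and

$$a_{j+1}\ge\tfrac12|\lambda|a_j,\qquad 2c\,\omega_{j+1}\le4c^2\varepsilon_k|\lambda|a_j\le8c^2\varepsilon_ka_{j+1}\le|\lambda|a_{j+1}.$$

The supposed inequality thus holds at all later indices, and $a_j$ decays at most geometrically. This contradicts $a_j\le\|w_j\|$ and $q_j\to0$.

Consequently $|\lambda|a_k<2c\,\omega_k=2c\|w_k\|^2$, and (15) gives $b_{k+1}=O(\|w_k\|)$. The smallest singular value of $N_{k+1}-\lambda I$ is therefore $O(\|w_k\|)$, and so is its determinant. Some eigenvalue of $N_{k+1}$ then lies within $O(\|w_k\|^{1/l})$ of $\lambda$. In the symmetric case $A^{-1/2}N_{k+1}A^{1/2}$ is symmetric, so the distance is $O(\|w_k\|)$. ∎

**Proposition 1 (Limiting Spectrum)**
*On a regular run the spectra of the $N_k$ converge in Hausdorff distance to a set $\Lambda\ni0$ with at most $l$ elements. Every eigenvalue $\lambda$ of $N_k$ satisfies*

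$$\operatorname{dist}(\lambda,\Lambda)=O(\varepsilon_k+\|w_k\|^\gamma). \tag{16}$$

*In particular the spectral radii converge to $\rho_\infty\equiv\max\{|\lambda|:\lambda\in\Lambda\}$.*

**Proof** Let $\Lambda$ consist of all complex numbers whose distance to the spectrum of $N_k$ tends to zero. It has at most $l$ elements. It contains $0$, because $N_kw_k=o(\|w_k\|)$ by (9) and hence $\det N_k\to0$.

Put $\delta_k=c_1\sum_{j\ge k}\|w_j\|^\gamma=O(\|w_k\|^\gamma)$. An eigenvalue $\lambda$ of $N_k$ with $|\lambda|\le c_1\varepsilon_k+\delta_k$ satisfies (16) because $0\in\Lambda$. To any other eigenvalue we can apply Lemma 2 indefinitely when $k$ is large, since its successors stay within $\delta_k$ of $\lambda$ and $\varepsilon_j$ is nonincreasing. These successors form a Cauchy sequence, whose limit belongs to $\Lambda$ and lies within $\delta_k$ of $\lambda$. This proves (16), and with it the Hausdorff convergence. ∎

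## 4 Derivative Recurrences and their Exact Root Factor

The matrices $N_k$ vary slowly, since $N_{k+1}-N_k=O(q_k)$. We exploit this with an indefinite Lyapunov form, a standard device in the theory of dichotomies [Cop78].

Let $\tau>0$, and let $X$ be a real matrix with no eigenvalue of modulus $\tau$. Denote by $\Pi=\Pi_X$ its spectral projector for the eigenvalues of larger modulus. With negative powers taken on the range of $\Pi$, set

$$V_X(\xi)=\sum_{j\ge1}\tau^{2j-2}\|X^{-j}\Pi\xi\|^2-\sum_{j\ge0}\tau^{-2j-2}\|X^j(I-\Pi)\xi\|^2 .$$

By Cauchy's integral formula $\Pi_X$ is continuous in $X$ and the series converge locally uniformly. Hence $V_X$ is continuous in $X$. Shifting the summation indices gives

$$V_X(X\xi)-\tau^2V_X(\xi)=\|\Pi\xi\|^2+\|(I-\Pi)\xi\|^2\ge\tfrac12\|\xi\|^2. \tag{17}$$

On any compact set of such matrices there is a constant $C$ with

$$C^{-1}\|\Pi\xi\|^2-C\|(I-\Pi)\xi\|^2\le V_X(\xi)\le C\|\Pi\xi\|^2-C^{-1}\|(I-\Pi)\xi\|^2. \tag{18}$$

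**Lemma 3 (Slowly Varying Recurrences)**
*Let $c>0$, and let $\mathcal C$ be a compact set of real matrices without eigenvalues of modulus $\tau$. There are $\eta,L>0$ such that the following holds. Suppose $X_k,X_{k+1}\in\mathcal C$ and $\|X_{k+1}-X_k\|\le\eta$, and suppose that vectors $\xi_k$ and numbers $\omega_k\ge0$ satisfy*

$$\|\xi_{k+1}-X_k\xi_k\|\le\eta\|\xi_k\|+c\,\omega_k,\qquad\omega_{k+1}\le\eta(\|\xi_k\|+\omega_k). \tag{19}$$

*Then $W_k\equiv V_{X_k}(\xi_k)-L\omega_k^2$ satisfies*

$$W_{k+1}\ge\tau^2W_k+\tfrac18\|\xi_k\|^2. \tag{20}$$

**Proof** Combine (17), the uniform continuity of $V_X$ on $\mathcal C$, and Young's inequality. For all small $\eta$ this gives

$$V_{X_{k+1}}(\xi_{k+1})\ge\tau^2V_{X_k}(\xi_k)+\tfrac14\|\xi_k\|^2-C'\omega_k^2,$$

with $C'>0$ independent of $\eta$. Take $L=2C'/\tau^2$ and reduce $\eta$ until $2L\eta^2\le\min(1/8,C')$. Then $L\omega_{k+1}^2\le\frac18\|\xi_k\|^2+C'\omega_k^2$, and subtraction gives (20). ∎

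In the complete recurrence (3), $\dot P_k$ is obtained by differentiating the update formula with the multipliers $t_k$ held fixed. The initial derivative of $B$ is an arbitrary fixed element of $\mathcal M$.

**Proposition 2 (Matching Upper and Lower Bounds)**
*Consider a regular run and one of the recurrences (3), (4), (5), started at an index $k_0$.*

*(i) For every $k_0$ and every initial vector, the error has R-factor at most $\rho_\infty$.*

*(ii) If $k_0$ is sufficiently large, the R-factor equals $\rho_\infty$ for all initial vectors outside a proper, possibly empty, affine subspace.*

**Proof** For the tangents put $\xi_k=\dot z_k-\dot z_*$ and $X_k=A^{-1}N_kA$. For the adjoints put $\xi_k=(\bar w_k-\bar w_*)^T$ and $X_k=N_k^T$. Let $\omega_k=(1+\|\dot B_k\|)\|w_k\|$ for (3), and $\omega_k=\|w_k\|$ otherwise. For large $k$ we have

$$\|\xi_{k+1}-X_k\xi_k\|\le c(\|w_k\|\|\xi_k\|+\omega_k),\qquad\omega_{k+1}\le c\,q_k(\|\xi_k\|+\omega_k). \tag{21}$$

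The first inequality holds because $F_z$, $F_x$ and $f_z$ at $z_k$ differ from their limits by $O(\|w_k\|)$, and because $\dot P_k=-P_k\dot B_kP_k$. The second is trivial for (4) and (5). For (3) it follows from (13), since $\|\dot w_k\|+\|\dot w_{k+1}\|=O(\|\xi_k\|+\omega_k)$.

By Proposition 1, Lemma 3 therefore applies for large $k$ whenever $\tau$ is not the modulus of an element of $\Lambda$.

(i) For $\tau>\rho_\infty$ the projectors vanish. By (18) and (20), $C^{-1}\|\xi_k\|^2\le-W_k=O(\tau^{2k})$. Now let $\tau\downarrow\rho_\infty$.

(ii) We may assume $\rho_\infty>0$. The recurrences are affine, so the initial vectors with R-factor below $\rho_\infty$ form an affine subspace or the empty set. It suffices to find two solutions whose difference has R-factor at least $\rho_\infty$.

Let $\xi_k$ now denote such a difference. It satisfies (21) with $\omega_k=\|\dot B_k-\dot B_k'\|\|w_k\|$ for (3), and with $\omega_k=0$ otherwise. In all cases $\omega_{k_0}=0$. Fix $0<\tau<\rho_\infty$ so that no element of $\Lambda$ has modulus in $[\tau,\rho_\infty)$. Take $k_0$ so large that Lemma 3 applies for $k\ge k_0$, write $\Pi_k=\Pi_{X_k}$, and choose $\xi_{k_0}\ne0$ in the range of $\Pi_{k_0}$.

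Then $W_k>0$ for all $k\ge k_0$. From (18) and (20) we get

$$\|\xi_k\|+\omega_k=O(\|\Pi_k\xi_k\|),\qquad\|\xi_k\|=O(\|\xi_{k+1}\|).$$

By (21) it follows that $\omega_k=o(\|\xi_k\|)$. Since $\Pi_{k+1}-\Pi_k\to0$, the nonzero vectors $\zeta_k=\Pi_k\xi_k$ satisfy

$$\zeta_{k+1}=X_k\zeta_k+o(\|\zeta_k\|).$$

Any $\tau'\in(\tau,\rho_\infty)$ defines the same projectors as $\tau$ for large $k$. Apply Lemma 3 with $\tau'$ to $\zeta_k$, taking $\omega_k=0$. The form is positive at $\zeta_k$, so (20) gives $R\{\xi_k\}\ge R\{\zeta_k\}\ge\tau'$. Finally let $\tau'\uparrow\rho_\infty$. ∎

## 5 Collapse of the Spectrum for Almost All Initial Data

We first show that a secant step cannot map a set of positive measure into a null set. This is the only place where Assumption **NL** enters.

**Lemma 4 (Preimages of Thin Sets)**
*Let Assumption **NL** hold. For a fixed multiplier $t$, let $T:(z,B)\mapsto(z_+,B_+)$ be the step on the open set where it is defined. Then preimages of null sets under $T$ are null. If $F$ is analytic in $z$, preimages of sets of Hausdorff dimension at most $D-1$ have dimension at most $D-1$.*

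**Proof** Fix $z$ and $s$. This fixes $d$ and $g\equiv Bs=-tF(z)$. The updates (6) and (8) then add a fixed matrix to $B$. The update (7) multiplies $B$ from the left by $I+(d-g)d^T/d^Tg$, whose determinant is $d^Td/d^Tg\neq0$. In each case $B\mapsto B_+$ is the restriction of an affine bijection

$$\{B\in\mathcal M:Bs=g\}\longrightarrow\{B_+\in\mathcal M:B_+s=d\}. \tag{22}$$

Let $\Sigma$ be the relatively closed set of pairs $(z,B)$ with $\det(B_+-F_z(z))=0$. We claim that $T$ is a local diffeomorphism off $\Sigma$. Let $(\delta z,\delta B)$ lie in the kernel of its derivative. Differentiating the secant equation $B_+(z_+-z)=F(z_+)-F(z)$ gives

$$(B_+-F_z(z))\,\delta z=0 .$$

Hence $\delta z=0$, then $\delta s=0$, and then $\delta B\,s=0$. The injectivity of (22) forces $\delta B=0$.

Next we show that $\Sigma$ is null. Fix $z$ and put $h(s)=F(z+s)-F(z)-F_z(z)s$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. By **NL** we therefore have $h(s)\ne0$ for almost all $s$.

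For such an $s$, some nonzero multiple $H$ of a Householder reflection or of the identity satisfies $Hs=h(s)$. The matrix $F_z(z)+H$ lies in the right-hand space of (22). Thus $\det(B_+-F_z(z))$ is a nonzero polynomial on that space, and it vanishes only on a null subset.

For fixed $z$ the map $B\mapsto s$ is a submersion, because $\delta B\mapsto\delta B\,s$ maps $\mathcal M$ onto $\mathbb R^l$. Its fibers are open subsets of the left-hand spaces in (22). By Fubini's theorem $\Sigma$ is null.

If $F$ is analytic, then $\Sigma$ is the zero set of an analytic function that vanishes on no open set, so it has dimension at most $D-1$. Both assertions now follow by covering the complement of $\Sigma$ with countably many open sets on which $T$ is a diffeomorphism. ∎

**Proposition 3 (Size of the Exceptional Set)**
*Let $\mathcal E$ be the set of pairs $(z_0,B_0)\in\mathcal Z\times\mathcal B$ from which some choice of multipliers leads either to $z_k=z_*$ for a finite $k$, or to a regular run with $\rho_\infty>0$. Under Assumption **NL** the set $\mathcal E$ has Lebesgue measure zero. If $F$ is also analytic in $z$, its Hausdorff dimension is at most $D-1$.*

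**Proof** For rational $\tau>0$ and an integer $j\ge1$, let $\mathcal K$ be the compact set of all $B\in\mathcal B$ such that

- $\|B\|\le j$ and $\|B^{-1}\|\le j$;
- all eigenvalues of $N(B)$ satisfy $\big||\lambda|-\tau\big|\ge1/j$;
- at least one of them satisfies $|\lambda|\ge\tau$.

Let $S$ be the set of initial pairs of regular runs that take only full steps and satisfy

$$B_k\in\mathcal K,\qquad q_k\le\epsilon,\qquad\|z_k-z_*\|\le\epsilon\qquad\text{for all }k\ge0 .$$

We show that $S$ has dimension at most $D-1$ if $\epsilon=\epsilon(\tau,j)$ is small.

Take two runs starting in $S$, and put

$$\xi_k=w_k-w_k',\qquad\nu_k=\max(\|w_k\|,\|w_k'\|),\qquad\omega_k=\nu_k\|B_k-B'_k\| .$$

By (10), (12) and $\nu_{k+1}\le\epsilon\nu_k$,

$$\|\xi_{k+1}-N_k\xi_k\|\le c\,\epsilon\|\xi_k\|+c\,\omega_k,\qquad\omega_{k+1}\le c\,\epsilon(\|\xi_k\|+\omega_k).$$

Also $\|N_{k+1}-N_k\|\le c\,\epsilon$. The constant $c$ is independent of the two runs and of small $\epsilon$. So for small $\epsilon$, Lemma 3 applies with $X_k=N_k$ for all $k\ge0$.

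If $W_0$ were positive, (20) would give $R\{\xi_k\}\ge\tau$. This is impossible, since both runs converge superlinearly. Hence $W_0\le0$, and (18) yields

$$\|\Pi_{N_0}\xi_0\|\le c_2\big(\|(I-\Pi_{N_0})\xi_0\|+\|B_0-B_0'\|\big)$$

with a constant $c_2$ that is uniform on $S$.

Split $\mathcal K$ into finitely many pieces, on each of which $\Pi_{N(B)}$ lies within $1/(2c_2+2)$ of a fixed nonzero projector $\Pi$. For $B_0$ and $B_0'$ in the same piece we obtain

$$\|\Pi(w_0-w_0')\|\le(2c_2+1)\big(\|(I-\Pi)(w_0-w_0')\|+\|B_0-B_0'\|\big).$$

In the coordinates $(w,B)$, the corresponding part of $S$ is therefore a Lipschitz graph over a subset of $\ker\Pi\times\mathcal M$. Its dimension is at most $D-1$.

By Proposition 1, every regular run with $\rho_\infty>0$ eventually enters one of these countably many sets $S$. A run that reaches the root enters $\{z_*\}\times\mathcal B$, which also has dimension at most $D-1$. There are only countably many finite sequences of multipliers, so repeated use of Lemma 4 completes the proof. ∎

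**Corollary 1 (Superlinear Derivatives and Consistent Hessians)**
*Under Assumption **NL**, every regular run that starts outside the null set $\mathcal E$ has the following properties.*

*(i) The recurrences (3), (4) and (5) converge R-superlinearly, for all $\dot x$, $\bar y$ and all initial derivative values.*

*(ii) $(I-P_kA)^l\to0$ and $\det B_k\to\det A$.*

*(iii) In the symmetric case $B_k\to A$, and more precisely*

$$\|B_k-A\|=O\Big(\|w_k\|+\sup_{j\ge k}\frac{\|w_{j+1}\|}{\|w_j\|}\Big).$$

**Proof** Here $\Lambda=\{0\}$, so (i) follows from Proposition 2. The characteristic polynomials of the bounded matrices $N_k$ tend to $\lambda^l$. The Cayley–Hamilton theorem and $\det(I-N_k)\to1$ give (ii). In the symmetric case the norm of $A^{-1/2}N_kA^{1/2}$ equals its spectral radius. Thus (iii) follows from (16) and $B_k-A=N_kB_k$. ∎

In the two standard settings regularity need not be assumed.

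**Corollary 2 (Local and Global Settings)**
*Let Assumption **NL** hold. In each of the following settings almost every initial pair generates a regular run with the properties in Corollary 1.*

*(a) One of (6), (7), BFGS and DFP is used with full steps, and $(z_0,B_0)$ ranges over a sufficiently small neighborhood of $(z_*,A)$.*

*(b) $F$ is the gradient of a strongly convex $C^3$ function on $\mathcal Z=\mathbb R^l$. BFGS is used with the first multiplier among $1,\frac12,\frac14,\dots$ that passes Armijo's test with a fixed constant in $(0,\frac12)$. The pair $(z_0,B_0)$ ranges over all of $\mathbb R^l\times\mathcal B$.*

**Proof** We use [BDM73] in case (a) and [BN89] in case (b). They show that every such run either reaches $z_*$, or converges to it Q-superlinearly with $B_k$ and $B_k^{-1}$ bounded and with full steps from some index on. In the symmetric case the $B_k$ remain positive definite. Runs of the first kind start in $\mathcal E$, and those of the second kind are regular. ∎

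## 6 Limits to Further Improvement

In this section $l=2$, all steps are full, and $z=(z^{(1)},z^{(2)})^T$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

### Linear Rates in Codimension One

Exceptional runs require no symmetry or decoupling of the equations.

**Proposition 4 (Sharpness of the Dimension Bound)**
*Suppose $A=I$ and $b\equiv\partial^2F_1(z_*)/\partial(z^{(1)})^2\ne0$. Let $\lambda_\circ<1$ be nonzero and let $\delta'>0$. For each of the updates (6)–(8) there is a set of initial pairs of Hausdorff dimension at least $D-1$ whose runs are regular and satisfy*

$$|\lambda_\circ|-\delta'\le\rho_\infty\le\sup_k\|I-P_kA\|\le|\lambda_\circ|+\delta' .$$

*On these runs Proposition 2(ii) holds with $k_0=0$.*

**Proof** Put $B^\circ=\operatorname{diag}(1,1/(1-\lambda_\circ))$, so that $N(B^\circ)=\operatorname{diag}(0,\lambda_\circ)$. For small $\delta$ and $\|B-B^\circ\|\le2\delta$, the matrix $N(B)$ has simple real eigenvalues $\mu\approx0$ and $\lambda\approx\lambda_\circ$. They have unit left eigenvectors $v\approx e_1^T$ and $u\approx e_2^T$, and all four quantities are smooth in $B$. We use the coordinates $(B,a,h)$ defined by

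$$a=vw,\qquad h=uw/a^2 .$$

Consider a step from the region

$$\|B-B^\circ\|\le\delta,\qquad|\mu|\le\eta^2,\qquad0<|a|\le\eta|\mu|,\qquad|h|\le K. \tag{23}$$

We choose first $\delta$ small, then $K\ge1$ large, and then $\eta\le1/K$ small. The implied constants below do not depend on these choices.

In (23) we have $Ka^2\le|\mu a|$ and $\|w\|\asymp|a|$. By (9),

$$vw_+=\mu a(1+O(\eta)),\qquad uw_+=(\lambda h+O(1))a^2 .$$

Hence $\|w_+\|\asymp|\mu a|$, $q\asymp|\mu|$ and $B_+-B=O(|\mu|)$. In particular $v_+-v=O(|\mu|)$.

For $u_+$ we need a better estimate. By (11),

$$u(N_+-\lambda I)=(1-\lambda)\,u(B_+-B)B_+^{-1}=O(K|a|).$$

Expanding $u$ in the basis $u_+,v_+$ shows that $u_+-u=O(K|a|)$. Therefore $(u_+-u)w_+=O(a^2)$, and

$$a_+=\mu a(1+O(\eta)),\qquad h_+=\frac{\lambda h+O(1)}{\mu^2}\,(1+O(\eta)). \tag{24}$$

The secant equation gives $N_+d=d-s$, so $\mu_+\,v_+d=v_+(d-s)$. As $\delta,\eta\to0$ we have $z-z_*=a(e_1+o(1))$ and $z_+-z_*=o(a)$. By Taylor's theorem $v_+(d-s)=-\frac12ba^2(1+o(1))$, while $v_+d=-a(1+o(1))$. Thus $|\mu_+|\asymp|a|$. For small $\eta$ it follows that

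$$|\mu_+|\le|\mu|/2,\qquad0<|a_+|\le\eta|\mu_+| .$$

Now fix $(B_0,a_0)$ in the nonempty open set given by

$$\|B_0-B^\circ\|<\delta/2,\qquad|\mu_0|<\eta^2,\qquad0<|a_0|<\eta|\mu_0| .$$

As long as $|h_k|\le K$, the run stays in (23), because the changes of $B$ sum to $O(\eta^2)$.

For large $K$ and small $\eta$, (24) maps the values $h=K$ and $h=-K$ to values $h_+$ of opposite sign and of modulus above $K$. The intermediate value theorem therefore gives nested compact intervals $[-K,K]=I_0\supset I_1\supset\cdots$ such that $h_0\mapsto h_k$ maps $I_k$ continuously onto $[-K,K]$. Any $h_0\in\bigcap_k I_k$ generates a run that stays in (23) forever.

This run is regular because $q_k\asymp|\mu_k|\to0$. It satisfies the asserted bounds if $\delta$ is small. The initial pairs so obtained project onto an open set in the $(D-1)$-dimensional space of the $(B_0,a_0)$, which proves the dimension bound.

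Finally take $\tau=|\lambda_\circ|/2$ in the proof of Proposition 2(ii). The constants there are uniform for $\|B_k-B^\circ\|\le\delta$, and $q_k+\|w_k\|=O(\eta^2)$. So for small $\eta$, Lemma 3 applies from $k=0$ on. ∎

The analytic gradient system $F=(z^{(1)}+(z^{(1)})^2,\ z^{(2)})^T-x$ at $x=0$, $z_*=0$ satisfies the hypotheses of Propositions 3 and 4. Its exceptional set has dimension exactly $D-1$. For $|\lambda_\circ|<1$ and small $\delta'$ the runs are contractive, and the derivative rate comes arbitrarily close to the contraction factor. For $\lambda_\circ<-1$ and small $\delta'$ the derivatives diverge for almost all initial vectors, although the states converge superlinearly.

### A Wrong Limit on an Open Set

The next construction shows that part (iii) of Corollary 1 does not extend to update (6), even arbitrarily close to $(z_*,A)$. Let $r=1.29\ldots$ be the positive root of

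$$p(t)=t^4-t^3+t^2-t-1 .$$

**Proposition 5 (Stable Inconsistency of Broyden's Matrices)**
*Let $F=(z^{(1)},\ z^{(2)}+(z^{(1)})^2)^T-x$ at $x=0$, so that $z_*=0$ and $A=I$. Let $E^\circ=\kappa e_1e_2^T$ with $\kappa\neq0$, and let $\delta>0$. Arbitrarily close to $(0,I+E^\circ)$ there is a nonempty open set of initial pairs from which (6) generates regular runs with*

$$B_k\to B_\infty,\qquad\|B_\infty-I-E^\circ\|\le\delta,\qquad\log(1/\|w_k\|)\asymp r^k .$$

*For $f=z^{(2)}$ and $\bar y=1$, the adjoints (5) on these runs satisfy*

$$\|\bar w_k-\bar w_*\|+\|\bar w_{k+1}-\bar w_*\|\ge c\,\|w_k\|\qquad\text{with some }c>0 .$$

**Proof** We may assume that $\delta$ is small. Implied constants depend only on $\kappa$, and $a\ll b$ means that $a/b$ is below a sufficiently small threshold depending on $\kappa$ and $\delta$. Let $a\times b$ denote the determinant of two plane vectors, and put

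$$E_k=B_k-I,\qquad\sigma_k=\|s_k\|,\qquad\theta_k=\frac{|s_{k-1}\times s_k|}{\sigma_{k-1}\sigma_k},$$

$$g_k=d_k-s_k=\big((z_{k+1}^{(1)})^2-(z_k^{(1)})^2\big)e_2 .$$

From $B_{k+1}s_k=d_k$ and $B_ks_k=-w_k$ we obtain

$$E_{k+1}s_k=g_k,\qquad w_{k+1}=g_k-E_ks_k,\qquad\det B_{k+1}\,(s_k\times s_{k+1})=w_k\times w_{k+1}. \tag{25}$$

The range of $E_{k+1}-E_k$ is spanned by $w_{k+1}$. Hence the middle identity, used at $k$ and $k+1$, gives

$$w_{k+1}\times w_{k+2}=\det E_k\,(s_k\times s_{k+1})-g_k\times E_ks_{k+1}+w_{k+1}\times g_{k+1}. \tag{26}$$

*Step lengths.* Suppose that $k\ge1$, $\|E_k-E^\circ\|\le2\delta$ and $\sigma_k\ll\sigma_{k-1}\ll\theta_k\ll1$. Then $\|w_k\|\asymp\sigma_k$ and $z_k^{(1)}=w_k^{(1)}=O(\sigma_k)$. Thus $g_{k-1}=O(\sigma_{k-1}^2)$ and $g_k=O(\sigma_k^2)$.

By (25), $E_k$ maps the unit vector $s_{k-1}/\sigma_{k-1}$ to a vector of size $O(\sigma_{k-1})$. That unit vector is therefore close to $\pm e_1$. It follows that $|z_{k-1}^{(1)}|\asymp\sigma_{k-1}$, and that its image $g_{k-1}/\sigma_{k-1}$ is a multiple of $e_2$ of length $\asymp\sigma_{k-1}$. The perpendicular unit vector is mapped close to $\pm\kappa e_1$. Decomposing $s_k$ in this orthonormal basis and using (25), we get

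$$|\det E_k|\asymp\sigma_{k-1},\qquad\sigma_{k+1}\asymp\|w_{k+1}\|\asymp\sigma_k\theta_k,\qquad\|E_{k+1}-E_k\|=O(\theta_k). \tag{27}$$

*Angles.* Suppose now that $\|E_k-E^\circ\|\le\delta$ and

$$\sigma_k\ll\sigma_{k-1}\ll\theta_{k+1}\ll\theta_k\ll1,\qquad\sigma_k\theta_k\ll\sigma_{k-1}\theta_{k+1}. \tag{28}$$

Then (27) holds at both $k$ and $k+1$. The sine of the angle between $s_{k-1}$ and $s_{k+1}$ is at most $\theta_k+\theta_{k+1}$, so $E_ks_{k+1}=O(\sigma_{k+1}\theta_k)$.

The first term on the right of (26) has modulus $\asymp\sigma_{k-1}\sigma_k\sigma_{k+1}\theta_{k+1}$. The other two are $O(\sigma_k^2\sigma_{k+1}\theta_k)$, which is negligible by (28). By (25) the left side has modulus $\asymp\sigma_{k+1}\sigma_{k+2}\theta_{k+2}$. Since $\sigma_{k+2}\asymp\sigma_k\theta_k\theta_{k+1}$, we conclude that

$$\theta_{k+2}\asymp\sigma_{k-1}/\theta_k. \tag{29}$$

*Induction.* Put $\ell_k=-(\log\sigma_{k-1},\log\sigma_k,\log\theta_k,\log\theta_{k+1})$. Then (27) and (29) say that

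$$\ell_{k+1}=\Gamma\ell_k+O(1),\qquad\Gamma(a_1,a_2,a_3,a_4)=(a_2,\ a_2+a_3,\ a_4,\ a_1-a_3).$$

The characteristic polynomial of $\Gamma$ is $p$. It is strictly convex and has one root in $(1.29,1.30)$ and one in $(-0.6,-0.5)$. The remaining conjugate pair has squared modulus below $1/(1.29\cdot0.5)<r^2$. Therefore $\|\Gamma^j\|=O(r^j)$. An eigenvector for $r$ is

$$\ell^\circ=\big(1,\ r,\ r(r-1),\ r^2(r-1)\big)\approx(1,\ 1.291,\ 0.375,\ 0.484).$$

Its components satisfy $a_2>a_1>a_4>a_3>0$ and $a_2+a_3>a_1+a_4$. These are the logarithmic forms of (28).

Assume that $\ell_1=M\ell^\circ+O(1)$ and $\|E_1-E^\circ\|<\delta/2$, with $M$ large. As long as the hypotheses of the previous part have held, summing the errors gives

$$\ell_k=r^{k-1}\big(M\ell^\circ+O(1)\big),$$

uniformly in $k$ and $M$. For large $M$ this implies (28) at index $k$. By (27) it also bounds the total change of $E$ by $\delta/2$. The hypotheses thus hold for all $k$. The $B_k$ converge, $q_k\asymp\theta_k\to0$, and $\log(1/\|w_k\|)$ is comparable to $Mr^k$.

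*Initial data.* Let $(\alpha,\beta,\vartheta,\vartheta')=\exp(-M\ell^\circ)$ componentwise. Since $F$ is bijective, we can define $z_0,z_1,z_2$ by

$$w_0=\alpha(1,\vartheta)^T,\qquad w_1=\beta(1,0)^T,\qquad w_2=-\kappa\beta\vartheta\,(1,\vartheta')^T .$$

As $M\to\infty$,

$$s_0=-(\alpha-\beta)\big(1,\ \vartheta+o(\vartheta)\big)^T,\qquad s_1=-\beta(1+\kappa\vartheta)\big(1,\ o(\vartheta)\big)^T .$$

Define $E_1$ by $E_1s_0=g_0$ and $E_1s_1=g_1-w_2$. After division by the scalar factors these conditions read

$$E_1\big(1,\ \vartheta+o(\vartheta)\big)^T=o(\vartheta),\qquad E_1\big(1,\ o(\vartheta)\big)^T=-\kappa\vartheta e_1+o(\vartheta).$$

Subtraction shows that $E_1e_2\to\kappa e_1$, and then $E_1\to E^\circ$.

Put $B_1=I+E_1$ and $B_0=B_1-w_1s_0^T/\sigma_0^2=B_1+o(1)$. Then $B_0s_0=-w_0$ and $B_1s_1=-w_1$, so the run from $(z_0,B_0)$ reproduces $z_1$, $B_1$ and $z_2$. We have $\sigma_0\asymp\alpha$, $\sigma_1\asymp\beta$ and $\theta_1\asymp\vartheta$. Since $B_2=B_1+O(\vartheta)$, the last identity in (25) gives $\theta_2\asymp\vartheta'$. Hence $\ell_1=M\ell^\circ+O(1)$. For fixed large $M$ the starting conditions persist on a neighborhood of $(z_0,B_0)$.

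*Adjoints.* Here $\bar w_*=-e_2^T$, and (5) becomes

$$\bar w_{k+1}-\bar w_*=(\bar w_k-\bar w_*)\big(I-F_z(z_k)P_k\big)+2z_k^{(1)}e_1^TP_k .$$

The last term has norm $\asymp|z_k^{(1)}|\asymp\|w_k\|$, which proves the final assertion. ∎

Take $\delta<|\kappa|$. By Corollary 1, for almost all of these runs $I-B_\infty^{-1}$ is nilpotent but not zero. The piggyback derivatives converge superlinearly with a preconditioner that is wrong even in the limit.

### A Prescribed Initial Matrix

For smooth $F$, Proposition 3 cannot be strengthened to hold for every $B_0$ and almost every $z_0$. Let

$$F=\big(z^{(1)}+(z^{(1)})^2,\ \psi(z^{(2)})\big)^T,$$

where $\psi$ is smooth, $\psi(t)=t$ on $[1,2]$, $\psi(0)=0$ and $\psi'(0)=\frac12$. Assumption **NL** holds. Apply (6) with $B_0=I$, any $z_0^{(2)}\in(1,2)$, and any small $a_0\neq0$, where $a_k\equiv z_k^{(1)}$.

The first step reaches $(-a_0^2,0)^T$, and the upper left entry of $B_1$ is $1+O(a_0^3)$. Thus $a_2$ is small and nonzero. From then on $z^{(2)}_k=0$, the second row of $B_k$ remains $e_2^T$, and the first coordinate follows the scalar secant recurrence

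$$a_{k+1}=\frac{a_ka_{k-1}}{1+a_k+a_{k-1}}\qquad(k\ge2).$$

These runs are regular and have $\rho_\infty=\frac12$ on an open set of initial states.

## 7 Summary and Conclusion

On regular runs of the updates (6)–(8), the rate of piggyback tangents and adjoints is governed by the limiting spectral radius $\rho_\infty$. A positive value is compatible with superlinear convergence of the states only on thin sets. Under Assumption **NL** the linear derivative rate of [GBC+93, GF02] therefore improves to a superlinear one for almost all initial data, and the symmetric updates recover the Hessian. The constructions show that the exceptional set can have codimension one, and that Broyden's first update need not recover the Jacobian even for typical data.

These statements are asymptotic. The range of $B_k-B_0$ lies in the span of $w_0,\dots,w_k$, so an eigenvalue of $N_0$ with geometric multiplicity above $k+1$ is still an eigenvalue of $N_k$. In large problems the collapse of the spectrum may come only after working precision has been reached.

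We have not shown that the derivatives generically have an R-order above one. Nor have we treated affine equations, limited memory updates, or the choice $B_0=F_z(z_0)$, which forms a null set of pairs.
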